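\documentclass[pra,twocolumn]{revtex4-1}
\usepackage{hyperref}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\def\ket#1{| #1 \rangle}
\def\bra#1{\langle #1 |}
\def\N{\mathcal{N}}
\def\M{\mathcal{M}}
\def\K{\mathcal{K}}
\def\Tr{\operatorname{Tr}}
\def\kb{\bar{\kappa}}
\def\nb{\bar{n}}
\def\hin{h_{\mathrm{in}}}
\def\hout{h_{\mathrm{out}}}
\def\henv{h_{\mathrm{env}}}

\begin{document}

\title{A Short Proof of the Trade-Off Capacity Theorem for Quantum-Limited Amplifier Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum-limited amplifier is one of the few physical channels for which the full trade-off between classical communication, quantum communication, and entanglement is known. Qi and Wilde obtained this capacity region by combining minimum output-entropy theorems with the additivity properties of Hadamard channels. Here we give a short proof of their theorem, for every gain and every finite constraint on the mean input photon number. Like theirs, it starts from the general regularized capacity formula, but it assumes no minimum output-entropy theorem and no additivity theorem. First, we derive the sharp entropy bound for the complementary channel, for finite-energy states of any number of modes, from data processing, compactness, and the central limit theorem. Second, we obtain the converse by applying this one bound twice. The same inequalities evaluate the regularized formulas for the broadcast and private dynamic capacity regions of the quantum-limited amplifier.
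\end{abstract}

\maketitle

\section{Introduction}

The coding theorems of quantum Shannon theory usually express a capacity as an optimization over inputs to arbitrarily many uses of a channel \cite{Holevo12}. For an optical channel, two obstacles separate such an expression from an explicit formula. The inputs may be entangled across channel uses, and even a single use leaves an infinite-dimensional set of non-Gaussian states to be ruled out.

Both obstacles have been overcome for the quantum-limited amplifier \cite{Caves82}, which describes parametric amplification with the least noise that quantum mechanics allows. Wilde, Hayden, and Guha found a region of rates at which this channel can simultaneously carry classical bits, carry qubits, and generate or consume entanglement \cite{WHG12a,WHG12b}. Qi and Wilde proved that the region is optimal \cite{QW17}. They removed the first obstacle with the single-letter formula for Hadamard channels \cite{BHTW10,WH12a}. For the second they relied on the constrained minimum output-entropy theorem of De~Palma, Trevisan, and Giovannetti \cite{DTG17}, which holds most of the difficulty and rests in turn on Refs.~\cite{DTG16,DTG17att,DTG18}.

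In this paper, we show that one inequality removes both obstacles. The complement of the amplifier measures its input and prepares a coherent state. For such a channel, data processing bounds the relevant entropy difference of an $n$-mode state by that of its first mode plus $n-1$ times the single-mode maximum. This is De~Palma's argument for passing from one mode to many \cite{DP19}. Our observation is that it solves the single-mode problem as well. If $n$ copies of a maximizer pass through an interferometer, the inequality forces the first output mode to be a maximizer again, and by the central limit theorem that mode can be made to approach a thermal state. The strategy of rotating copies of an optimizer is borrowed from the classical work of Lieb \cite{Lieb90} and of Geng and Nair \cite{GN14}. The theorems below are all known, and our contribution is the proof.

Section~\ref{sec:moe} proves the entropy bound, and Section~\ref{sec:trade-off} deduces the trade-off capacity theorem from it. Sections~\ref{sec:broadcast} and~\ref{sec:private} recover the other two capacity regions that Ref.~\cite{QW17} finds for the quantum-limited amplifier. We compare the argument with earlier proofs in Section~\ref{sec:discussion} and close in Section~\ref{sec:conclusion}.

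\section{Minimum output-entropy theorem}
\label{sec:moe}

We write $\nb(\rho)$ for the total mean photon number of a state $\rho$, and we say that $\rho$ has finite energy if $\nb(\rho)<\infty$. A single-mode state is determined by its characteristic function $\chi_\rho(\xi)\equiv\Tr[\rho D(\xi)]$, where $D(\xi)\equiv\exp(\xi\hat a^\dagger-\xi^*\hat a)$. The thermal state $\theta_t$ of mean photon number $t$ has characteristic function $e^{-(t+1/2)|\xi|^2}$ and entropy
\begin{equation}
g(t)\equiv(t+1)\log_2(t+1)-t\log_2t~.
\end{equation}
The function $g$ is an increasing bijection of $[0,\infty)$.

Besides concavity of the entropy $H$, we use three standard facts \cite{Wehrl78,OP93,HS06,Holevo12}.
\begin{enumerate}
\item[(a)] \emph{Maximum entropy.} Every $n$-mode state satisfies $H(\rho)\leq ng(\nb(\rho)/n)$.
\item[(b)] \emph{Compactness.} For $L<\infty$, the set $\K_L$ of single-mode states with $\nb(\rho)\leq L$ is compact in trace norm, and $H$ is continuous on it. In particular, $\nb$ is lower semicontinuous.
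\item[(c)] \emph{Data processing.} Mutual information cannot increase when one party applies a channel, which may be a measurement or a state preparation. For a classical variable $Z$ with density $p$ and conditional states $\sigma_z$ of a system $B$ with $H(B)<\infty$, it is given by $I(Z;B)=H(B)-\int dz\,p(z)H(\sigma_z)$.
\end{enumerate}

For $k\geq0$, the phase-conjugating channel $\Phi_k$ performs heterodyne detection and then prepares a coherent state:
\begin{equation}\label{eq:Phi}
\Phi_k(\rho)\equiv\int\frac{d^2z}{\pi}\,\bra{z}\rho\ket{z}\ \ket{\sqrt{k}z^*}\bra{\sqrt{k}z^*}~.
\end{equation}
It takes mean photon number $t$ to $k(t+1)$, and it takes $\theta_t$ to $\theta_{k(t+1)}$.

\begin{theorem}\label{thm:moe}
Let $k>0$ and $\mu\geq0$. Every finite-energy state $\omega$ of $n$ modes satisfies
\begin{multline}\label{eq:moe}
\mu H(\omega)-H(\Phi_k^{\otimes n}(\omega))\\
\leq n\sup_{t\geq0}\left[\mu g(t)-g(k(t+1))\right]~.
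\end{multline}
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$. For a finite-energy state of any number $n$ of modes, define
\begin{equation}\label{eq:F}
F(\omega)\equiv\mu H(\omega)-H(\Phi_k^{\otimes n}(\omega))-\varepsilon\,\nb(\omega)~.
\end{equation}
All terms are finite by (a), and $F$ is additive on product states. It is also unchanged by a passive interferometer, that is, by the unitary that acts on $n$-mode coherent states as $\ket{\mathbf z}\mapsto\ket{U\mathbf z}$ for a unitary matrix $U$. Indeed, the interferometer preserves $H$ and $\nb$, and a change of variables in \eqref{eq:Phi} shows that applying $U$ before $\Phi_k^{\otimes n}$ is the same as applying its complex conjugate afterward.

\smallskip
\emph{Step 1: A single-mode maximizer exists.} For one mode, (a) gives $F(\rho)\leq\mu g(\nb(\rho))-\varepsilon\,\nb(\rho)$, which tends to $-\infty$ as $\nb(\rho)\to\infty$. Hence $F<F(\theta_0)$ outside some $\K_L$. On $\K_L$ the function $F$ is upper semicontinuous by (b), because $\Phi_k$ maps $\K_L$ continuously into $\K_{k(L+1)}$. Thus $F$ attains a maximum $m$ over single-mode states, and the set $\M$ of maximizers is compact.

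\smallskip
\emph{Step 2: Splitting off one mode.} We claim that
\begin{equation}\label{eq:key}
F(\omega)\leq F(\omega_A)+(n-1)m\leq nm~,
\end{equation}
where $\omega_A$ is the state of the first mode. This is trivial for $n=1$, and we proceed by induction. Let $B$ denote the other $n-1$ modes, and let $A'$ and $B'$ be the channel outputs of $A$ and $B$. Heterodyne detection of $A$ gives an outcome $Z$ with density $p(z)$ and leaves $B$ in a state $\omega_z$. These states average to $\omega_B$, so that
\begin{equation}\label{eq:split-n}
\nb(\omega)=\nb(\omega_A)+\int d^2z\,p(z)\,\nb(\omega_z)~,
\end{equation}
and almost all of them have finite energy.

By \eqref{eq:Phi}, the channel on the first mode factors as $A\to Z\to A'$. Therefore (c) gives $I(Z;B)\leq I(A;B)$ and $I(A';B')\leq I(Z;B')$. After canceling $H(B)$ and $H(B')$, these read
\begin{align}
H(AB)&\leq H(A)+\int d^2z\,p(z)H(\omega_z)~,\label{eq:split-in}\\
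H(A'B')&\geq H(A')+\int d^2z\,p(z)H(\Phi_k^{\otimes(n-1)}(\omega_z))~.\label{eq:split-out}
\end{align}
Combining \eqref{eq:split-n}--\eqref{eq:split-out}, we find that
\begin{equation}
F(\omega)\leq F(\omega_A)+\int d^2z\,p(z)F(\omega_z)~.
\end{equation}
The induction hypothesis gives $F(\omega_z)\leq(n-1)m$, and \eqref{eq:key} follows.

\smallskip
\emph{Step 3: Some maximizer is thermal.} Take $\rho\in\M$, and let $n$ be a multiple of four. Send $\rho^{\otimes n}$ through an interferometer whose matrix has first row $(i,i^2,\ldots,i^n)/\sqrt n$, and let $\rho_n$ be the state of the first output mode. The joint output state has $F=nm$. By \eqref{eq:key} we have $F(\rho_n)\geq m$, and so $\rho_n\in\M$.

It remains to take the central limit. Since $\chi_\rho(-\xi)=\chi_\rho(\xi)^*$,
\begin{equation}
\chi_{\rho_n}(\xi)=\left|\chi_\rho(\xi/\sqrt n)\,\chi_\rho(i\xi/\sqrt n)\right|^{n/2}.
\end{equation}
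The quadrature $-i(\xi\hat a^\dagger-\xi^*\hat a)$ has a finite variance $v(\xi)$ in the state $\rho$, so that $|\chi_\rho(\xi/\sqrt n)|^2=1-v(\xi)/n+o(1/n)$. Expanding the squares gives $v(\xi)+v(i\xi)=(4t+2)|\xi|^2$, where $t\equiv\langle\hat a^\dagger\hat a\rangle_\rho-|\langle\hat a\rangle_\rho|^2\geq0$. Hence
\begin{equation}
\lim_{n\to\infty}\chi_{\rho_n}(\xi)=e^{-(t+1/2)|\xi|^2}~.
\end{equation}
By compactness, a subsequence of the $\rho_n$ converges in trace norm to an element of $\M$. That element has the characteristic function above, so it is $\theta_t$.

\smallskip
We conclude that $m=F(\theta_t)\leq\mu g(t)-g(k(t+1))$. By \eqref{eq:key}, $F(\omega)$ is then at most the right-hand side of \eqref{eq:moe}, which does not depend on $\varepsilon$. Letting $\varepsilon\to0$ with $\omega$ fixed proves the theorem.
\end{proof}

\bigskip
Because \eqref{eq:moe} is linear in the entropies, it can be averaged over an ensemble. Ensembles may be continuous throughout, in which case sums stand for integrals.

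\begin{corollary}\label{cor:moe}
Let $k>0$, and let $\{p_X(x),\omega_x\}$ be an ensemble of $n$-mode states whose average has finite energy. If $\sum_xp_X(x)H(\omega_x)=ng(s)$, then
\begin{equation}\label{eq:cor}
\sum_xp_X(x)H(\Phi_k^{\otimes n}(\omega_x))\geq ng(k(s+1))~.
\end{equation}
\end{corollary}

\begin{proof}
It suffices to find $\mu\geq0$ for which the supremum in \eqref{eq:moe} is attained at $t=s$, since the average of \eqref{eq:moe} is then \eqref{eq:cor}. For $s=0$, take $\mu=0$. For $s>0$, note that the derivative of $\mu g(t)-g(k(t+1))$ is $g'(t)[\mu-r(t)]$, where
\begin{equation}\label{eq:r}
r(t)=\frac{\ln\left[(1+1/u)^{u}\right]}{\ln\left[(1+1/t)^{t+1}\right]}~,\qquad u\equiv k(t+1)~.
\end{equation}
As $(1+1/u)^u$ increases to $e$ and $(1+1/t)^{t+1}$ decreases to $e$, the positive function $r$ is increasing. Thus $\mu=r(s)$ has the required property.
\end{proof}

\section{Trading classical bits, qubits, and entanglement}
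\label{sec:trade-off}

The quantum-limited amplifier $\N$ of gain $\kappa\geq1$ and its complementary channel $\N^c$ have the output modes
\begin{equation}\label{eq:bogoliubov}
\hat b=\sqrt{\kappa}\,\hat a+\sqrt{\kb}\,\hat e^\dagger~,\qquad
\hat c=\sqrt{\kb}\,\hat a^\dagger+\sqrt{\kappa}\,\hat e~,
\end{equation}
respectively, where $\kb\equiv\kappa-1$ and the mode $\hat e$ is in the vacuum state. The amplifier takes mean photon number $t$ to $\kappa t+\kb$. We need the well-known identities \cite{CG06,Holevo08}
\begin{equation}\label{eq:degrade}
\N^c=\Phi_{\kb}=\Phi_{\kb/\kappa}\circ\N~,
\end{equation}
which are checked in Appendix~\ref{sec:appendix}.

Let $C$, $Q$, and $E$ be the net rates at which a protocol produces classical communication, quantum communication, and entanglement. The sender may use on average at most $N_S\in(0,\infty)$ photons per channel use. Accordingly, we call an ensemble $\{p_X(x),\rho_x\}$ of $n$-mode states \emph{admissible} if its average $\rho$ satisfies $\nb(\rho)\leq nN_S$. Its entropies per mode are
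\begin{align}
\bar h&\equiv\frac1nH(\N^{\otimes n}(\rho))~,\\
\hin&\equiv\frac1n\sum_xp_X(x)H(\rho_x)~,\\
\hout&\equiv\frac1n\sum_xp_X(x)H(\N^{\otimes n}(\rho_x))~,\\
\henv&\equiv\frac1n\sum_xp_X(x)H((\N^c)^{\otimes n}(\rho_x))~.
\end{align}

Our starting point is that of Ref.~\cite{QW17}, namely the general coding theorem of Wilde and Hsieh \cite{WH12a} in the energy-constrained form used in Refs.~\cite{WHG12b,QW17,DP19}. It states that the capacity region is the closure of the union, over all $n$ and all admissible ensembles, of the regions
\begin{equation}\label{eq:general}
\begin{aligned}
C+2Q&\leq\bar h+\hin-\henv~,\\
Q+E&\leq\hout-\henv~,\\
C+Q+E&\leq\bar h-\henv~.
\end{aligned}
\end{equation}
This formula is not specific to the amplifier, and it gives no information about the optimal $n$ or the optimal ensembles.

\subsection{Achievable rate region}

We recall the ensemble of Refs.~\cite{WHG12a,WHG12b}. Take $n=1$ and $\lambda\in[0,1]$, and displace $\theta_{\lambda N_S}$ by a circularly symmetric Gaussian amplitude of mean square $(1-\lambda)N_S$. The average state is $\theta_{N_S}$. Both channels in \eqref{eq:bogoliubov} take displaced thermal states to displaced thermal states, so that
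\begin{equation}\label{eq:values}
\begin{aligned}
\bar h&=g(\kappa N_S+\kb)~, & \hout&=g(\kappa\lambda N_S+\kb)~,\\
\hin&=g(\lambda N_S)~, & \henv&=g(\kb[\lambda N_S+1])~.
\end{aligned}
\end{equation}
For this ensemble, \eqref{eq:general} becomes
\begin{align}
C+2Q&\leq g(\lambda N_S)+g(\kappa N_S+\kb)\nonumber\\
&\qquad-g(\kb[\lambda N_S+1])~,\label{eq:region-1}\\
Q+E&\leq g(\kappa\lambda N_S+\kb)-g(\kb[\lambda N_S+1])~,\label{eq:region-2}\\
C+Q+E&\leq g(\kappa N_S+\kb)-g(\kb[\lambda N_S+1])~.\label{eq:region-3}
\end{align}

\subsection{Matching outer bound}

We can now prove the main theorem of Ref.~\cite{QW17}.

\begin{theorem}\label{thm:main}
For every gain $\kappa\geq1$ and every photon-number constraint $N_S\in(0,\infty)$, the triple trade-off capacity region of the quantum-limited amplifier is the union over $\lambda\in[0,1]$ of the regions \eqref{eq:region-1}--\eqref{eq:region-3}.
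\end{theorem}

\begin{proof}
We have just seen that the union is achievable. It is closed, because the bounds are continuous in $\lambda$ and $[0,1]$ is compact. By (a), every admissible ensemble satisfies $\bar h\leq g(\kappa N_S+\kb)$. It therefore suffices to find, for every $n$ and every admissible ensemble, some $\lambda\in[0,1]$ such that
\begin{equation}\label{eq:goal}
\begin{aligned}
\hin&\leq g(\lambda N_S)~,\\
\hout&\leq g(\kappa\lambda N_S+\kb)~,\\
\henv&=g(\kb[\lambda N_S+1])~.
\end{aligned}
\end{equation}
If $\kappa=1$, then $\henv=0$ and $\hin=\hout\leq g(N_S)$, so we may take $\lambda=1$.

Let $\kappa>1$, and write $\hin=g(s_{\mathrm{in}})$, $\hout=g(s_{\mathrm{out}})$, and $\henv=g(s_{\mathrm{env}})$. Apply Corollary~\ref{cor:moe} to the states $\rho_x$ with $k=\kb$, and again to the states $\N^{\otimes n}(\rho_x)$ with $k=\kb/\kappa$. By \eqref{eq:degrade}, this gives
\begin{equation}\label{eq:twice}
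\kb(s_{\mathrm{in}}+1)\leq s_{\mathrm{env}}~,\qquad
\frac{\kb}{\kappa}(s_{\mathrm{out}}+1)\leq s_{\mathrm{env}}~.
\end{equation}
In particular $s_{\mathrm{env}}\geq\kb$, while concavity and (a) give $s_{\mathrm{env}}\leq\kb(N_S+1)$. Hence $s_{\mathrm{env}}=\kb(\lambda N_S+1)$ for some $\lambda\in[0,1]$. Substituting into \eqref{eq:twice} yields $s_{\mathrm{in}}\leq\lambda N_S$ and $s_{\mathrm{out}}\leq\kappa\lambda N_S+\kb$, which proves \eqref{eq:goal}.
\end{proof}

\section{Quantum-limited broadcast amplifier channel}
\label{sec:broadcast}

The two remaining tasks of Ref.~\cite{QW17} use admissible ensembles in which each $\rho_x$ is itself a mixture $\sum_yp_{Y|X}(y|x)\rho_{x,y}$. They require one more bound:
\begin{equation}\label{eq:h0}
h_0\equiv\frac1n\sum_{x,y}p_{X,Y}(x,y)H(\N^{\otimes n}(\rho_{x,y}))\geq g(\kb)~.
\end{equation}
This is trivial for $\kappa=1$. For $\kappa>1$, a pure finite-energy input gives the receiver and the environment equal entropies, and the latter is at least $ng(\kb)$ by Theorem~\ref{thm:moe} with $\mu=0$. Concavity extends the bound to mixed inputs. If we resolve the displaced thermal states of Section~\ref{sec:trade-off} into coherent states, then \eqref{eq:values} still holds and \eqref{eq:h0} is an equality.

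Suppose that Bob receives $\hat b$ and Charlie receives $\hat c$, with $\hat e$ in the vacuum state as before. The classical capacity region of this degraded broadcast channel is the closure of the union, over all $n$ and all such ensembles, of the nonnegative rate pairs with \cite{YHD11,GSE07}
\begin{equation}
\begin{aligned}
R_B&\leq\hout-h_0~,\\
R_C&\leq\tfrac1nH((\N^c)^{\otimes n}(\rho))-\henv~.
\end{aligned}
\end{equation}
By (a), \eqref{eq:goal}, and \eqref{eq:h0}, each of these regions is contained in
\begin{equation}\label{eq:broadcast}
\begin{aligned}
R_B&\leq g(\kappa\lambda N_S+\kb)-g(\kb)~,\\
R_C&\leq g(\kb[N_S+1])-g(\kb[\lambda N_S+1])
\end{aligned}
\end{equation}
for some $\lambda\in[0,1]$. The coherent-state ensemble attains these bounds, so the capacity region is the union of the regions \eqref{eq:broadcast}.

\section{Trading public bits, private bits, and secret key}
\label{sec:private}

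Let $R$, $P$, and $S$ be the net rates of public communication, private communication, and secret key generation. For a degradable channel, the private dynamic capacity region is the corresponding closed union of the regions
\begin{equation}
\begin{aligned}
R+P&\leq\bar h-h_0~,\\
P+S&\leq\hout-\henv~,\\
R+P+S&\leq\bar h-\henv~,
\end{aligned}
\end{equation}
with the states $\rho_{x,y}$ pure \cite{WH12b,WHG12b}. The same bounds and the same ensemble show that, for the quantum-limited amplifier, it is the union over $\lambda\in[0,1]$ of
\begin{equation}
\begin{aligned}
R+P&\leq g(\kappa N_S+\kb)-g(\kb)~,\\
P+S&\leq g(\kappa\lambda N_S+\kb)-g(\kb[\lambda N_S+1])~,\\
R+P+S&\leq g(\kappa N_S+\kb)-g(\kb[\lambda N_S+1])~.
\end{aligned}
\end{equation}

\section{Discussion}
\label{sec:discussion}

The original proof of Theorem~\ref{thm:main} defines $\lambda$ through the receiver's entropy. It then needs the constrained minimum output-entropy theorem both for the amplifier and for a phase-conjugating channel \cite{DTG17,QWG16}. It also uses the unconstrained theorem \cite{GGCH14}, Hadamard additivity \cite{BHTW10}, and two averaging inequalities for $g$ \cite{Guha08,QW17}. Behind the constrained theorem stand a majorization theorem for passive states \cite{DTG16}, the solution of the attenuator problem \cite{DTG17att}, and the determination of the $p\to q$ norms of the amplifier \cite{DTG18}. We assume none of these results. Defining $\lambda$ through the environment's entropy leaves only measure-and-prepare channels to consider, and for these Theorem~\ref{thm:moe} suffices.

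The shortest complete route that we know of in the later literature replaces Ref.~\cite{DTG17} by the proof of Beigi and Rahimi-Keshari \cite{BRK23}. They establish a logarithmic Sobolev inequality for the generators of phase-covariant channels, by a rearrangement into Fock-diagonal states followed by an optimization over photon-number distributions. One must then integrate along the semigroup, pass to phase-conjugating channels by transposition \cite{QWG16}, and extend the result to many modes. The last stage is De~Palma's \cite{DP19}, who proved the multi-mode bound of Corollary~\ref{cor:moe} for individual states, taking the single-mode theorem as an input. Our Step~2 is his argument, which is close in spirit to Shor's additivity proof for entanglement-breaking channels \cite{Shor02}. The monotonicity of \eqref{eq:r} is equivalent to a known convexity property that he also uses. Thus we keep only the last stage of that route, and Steps~1 and~3 replace everything before it.

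Step~3 follows a classical pattern, in which additivity and rotation invariance force an optimizer to be Gaussian \cite{Lieb90,Carlen91,GN14}. The limit taken there is the quantum central limit theorem of Cushen and Hudson \cite{CH71}, with phases chosen to cancel the mean and the squeezing. Wolf, Giedke, and Cirac used interferometers and the same limit to prove Gaussian extremality at fixed covariance \cite{WGC06}. Their conclusion does not hold for our maximization, since for $\mu=0$ Gaussian states \emph{minimize} $F$ at fixed first and second moments. This is why we start from a global maximizer.

Several recent works treat multi-mode problems beyond measure-and-prepare channels. A proof of the entropy photon-number inequality for finite-energy inputs appears in Ref.~\cite{OpenAI26}. Beigi and Mehrabi handle additive noise and a range of attenuators by taking a central limit of qubit inequalities \cite{BM26}. Gao and Adesso prove a general Gaussian relative-entropy inequality using an energy-penalized functional of the same shape as \eqref{eq:F}, which they analyze through second variations and a weighted interpolation estimate \cite{GA26}. These results, like those of Refs.~\cite{DTG17,BRK23}, cover channels that Theorem~\ref{thm:moe} does not, but their machinery is not needed for the capacity regions considered here.

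\section{Conclusion}
\label{sec:conclusion}

We have evaluated the regularized trade-off formula for the quantum-limited amplifier, for all gains and all finite photon-number constraints, using only standard properties of entropy and a central limit. Inequality \eqref{eq:key} shows both that entangled inputs do not help and that a thermal state is optimal. The broadcast and private dynamic regions of the same channel follow from the same bounds.

The argument depends on the classical variable $Z$ that sits between the input and the environment. The complement of a pure-loss channel of transmissivity strictly between zero and one has no such variable. It would be interesting to find a substitute for Step~2 that gives an equally short proof in that case.

\appendix

\section{Two identities for the complementary channel}
\label{sec:appendix}

We verify \eqref{eq:degrade} on characteristic functions. From \eqref{eq:bogoliubov},
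\begin{align}
\chi_{\N(\rho)}(\xi)&=\chi_\rho(\sqrt\kappa\,\xi)\,e^{-\kb|\xi|^2/2}~,\label{eq:chi-N}\\
\chi_{\N^c(\rho)}(\xi)&=\chi_\rho(-\sqrt{\kb}\,\xi^*)\,e^{-\kappa|\xi|^2/2}~.\label{eq:chi-Nc}
\end{align}
Normal and antinormal ordering of the displacement operator give, respectively,
\begin{align}
\bra{w}D(\xi)\ket{w}&=e^{\xi w^*-\xi^*w}\,e^{-|\xi|^2/2}~,\\
\int\frac{d^2z}{\pi}\bra{z}\rho\ket{z}\,e^{\eta z^*-\eta^*z}&=\chi_\rho(\eta)\,e^{-|\eta|^2/2}~.
\end{align}
Using these in \eqref{eq:Phi} with $w=\sqrt kz^*$ and $\eta=-\sqrt k\xi^*$, we obtain
\begin{equation}\label{eq:chi-Phi}
\chi_{\Phi_k(\rho)}(\xi)=\chi_\rho(-\sqrt k\,\xi^*)\,e^{-(k+1)|\xi|^2/2}~.
\end{equation}
For $k=\kb$ this is \eqref{eq:chi-Nc}, which proves the first identity. Inserting \eqref{eq:chi-N} into \eqref{eq:chi-Phi} gives $\Phi_k\circ\N=\Phi_{\kappa k}$, and $k=\kb/\kappa$ yields the second.

\end{document}
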